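# Policy Degradation in POMDPs under Discounted Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

The GPOMDP algorithm estimates a discounted approximation $\nabla_\beta\eta$ to the gradient of the average reward. We ask how long the horizon $1/(1-\beta)$ must be before following $\nabla_\beta\eta$ cannot make a policy substantially worse. When the state is observed and the policy is a table, a constant multiple of the mixing time $\tau$ suffices. We show that in a POMDP with $K$ bounded softmax parameters, the required horizon is $\tau^{1+K/2}$ for fixed $K$, up to logarithmic factors, and $(\Theta(K\log K))^K$ for fixed $\tau$. Below the first threshold, the ascent can carry an optimal policy to one with nearly the lowest possible reward. The second threshold is attained by POMDPs with mixing time $1$ and polynomially many states.

## 1. Introduction

A standard argument for policy-gradient methods is that they do not spoil good policies. Baxter and Bartlett (2000) illustrate the danger with a three-state problem on which TD(1), shown the optimal policy, learns a value function whose greedy policy is worse. Ascent along the gradient of the average reward $\eta(\theta)$ cannot behave in this way.

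Their algorithm GPOMDP, however, converges to an approximation $\nabla_\beta\eta$ that depends on a discount factor $\beta$. Their Theorem 3 states that
$$\|\nabla\eta-\nabla_\beta\eta\|\le C\,\tau^*(1-\beta),$$
where $\tau^*$ is the mixing time and $C$ may depend on the number of states. This suggests choosing the horizon $1/(1-\beta)$ large compared with $\tau^*$. But the bound concerns a single policy, and small errors can accumulate along a long path of policies. How much average reward can be lost by following $\nabla_\beta\eta$?

The first contribution of this paper is an upper bound. If the $K$ parameters stay bounded and the mixing time is at most $\tau$, the loss is at most
$$C^K(1-\beta)\,\tau^{1+K/2}\log^{K-1}\frac1{(1-\beta)\tau},$$
however many states there are and however long the ascent runs.

The second contribution is to show that this dependence on $K$ is real, even with two controls and one parameter per observation. One construction attains the power $\tau^{1+K/2}$. Another shows that, at mixing time $1$, the horizon $(CK\log K)^K$ demanded by the upper bound is correct apart from the constant $C$. In both, the ascent starts at the best policy in the class and the loss is permanent.

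## 2. Related Work

The error in $\nabla_\beta\eta$ at a fixed policy was studied by Baxter and Bartlett (2000), Bartlett and Baxter (2000) and Kakade (2001). Nota and Thomas (2020) showed that the discounted update need not be the gradient of any function, and that for a given discount factor it can lead to the worst policy. Gözel (2026) analyses a partially observed linear-quadratic problem in which an actor-critic method leaves the optimal policy. These examples do not determine the horizon at which such behaviour stops.

The closest work is that of Tadić and Doucet (2017). For analytic policy classes and bounded iterates, they prove that the average reward under online GPOMDP ends up within $L(1-\beta)$ of a critical value of $\eta$. Their constant $L$ depends on the particular problem through Yomdin and Łojasiewicz constants. Bolte et al. (2024) treat biased subgradient methods for semialgebraic functions. We seek bounds that hold uniformly over all POMDPs with given $K$ and $\tau$, together with examples attaining them.

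From these two papers we take the observation that a biased ascent can fall through a level only if that level is nearly critical. Bounds on the nearly critical values of polynomials are due to Yomdin (1983) and D'Acunto and Kurdyka (2021), and our Lemma 3 is a variant of the latter's talweg argument. The square-root saving in Lemma 1 is related to the sensitivity bounds of Dupuis et al. (2016). The winding path of Section 7 is in the spirit of Whitney (1935), and the chain of Chebyshev polynomials in Section 8 adapts Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton, 2012). The added difficulty here is that the bias cannot be chosen freely: it has to arise from discounting in a chain with prescribed mixing time.

## 3. The Mathematical Framework

We consider finite POMDPs. In state $i_t$ the agent receives reward $r(i_t)$ and an observation $y_t$, and draws a control $u_t$ from $\mu(\theta,y_t)$, where $\theta\in\mathbb R^K$. The states then form a Markov chain with transition matrix $P=P(\theta)$.

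**Assumption 1.** The rewards satisfy $|r(i)|\le1$, and $\mu_u(\theta,y)\propto\exp(\theta\cdot\phi(y,u))$ for features with $\|\phi(y,u)\|_1\le1/2$.

The scores $\psi_t=\nabla\log\mu_{u_t}(\theta,y_t)$ are martingale differences with Euclidean norm $\|\psi_t\|\le1$. Let $d(t)$ be the largest $\ell_1$ distance between two rows of $P^t$. Following Baxter and Bartlett, put $\tau^*(\theta)=\min\{t:d(t)\le e^{-1}\}$.

**Assumption 2.** For all $\theta$, $\tau^*(\theta)\le\tau$, where $\tau$ is a positive integer.

There is then a unique stationary distribution $\pi$, and the average reward is $\eta=\pi'r$. Since $d/2$ is submultiplicative,
$$\|P^tr-\eta\|_\infty\le d(t)\le2(2e)^{-\lfloor t/\tau\rfloor}.\tag{1}$$
With $J_\beta=\sum_{k\ge0}\beta^kP^kr$, the estimates of GPOMDP converge to
$$\nabla_\beta\eta=\pi'\nabla P\,J_\beta=\sum_{k\ge0}\beta^k\,\mathbf E\left[\psi_{-k-1}\,r(i_0)\right],\tag{2}$$
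where the expectation refers to the stationary process. The same series with $\beta=1$ equals $\nabla\eta$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

## 4. Ascent along $\nabla_\beta\eta(\theta)$

With long sample paths and small steps, optimization by GPOMDP follows the flow
$$\dot\theta=\nabla_\beta\eta(\theta).\tag{3}$$
We study this flow, so that any loss is due to discounting alone.

Let $D(\beta,K,\tau)$ be the supremum of $\eta(\theta_0)-\eta(\theta_T)$ over all problems satisfying Assumptions 1 and 2, all $T$, and all solutions of (3) that stay in $[-1,1]^K$ up to time $T$. Thus $0\le D\le2$. The *safe horizon* for a tolerance $\delta$ is
$$H_\delta(K,\tau)=\sup\left\{\frac1{1-\beta}:D(\beta,K,\tau)>\delta\right\}.$$

For comparison we record the fully observed case, which rests on the familiar monotonicity of tabular policy gradient (see Agarwal et al., 2021).

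**Proposition 1.** *If the state is observed and each state has its own parameters, then no solution of (3) loses more than $5\tau(1-\beta)$.*

*Proof.* Let $g_i=\sum_j\nabla p_{ij}J_\beta(j)$. The $g_i$ have disjoint supports and $\dot\theta=\sum_i\pi_ig_i$, so $(\dot PJ_\beta)_i=\pi_i\|g_i\|^2\ge0$. Hence $\dot J_\beta=\beta(I-\beta P)^{-1}\dot PJ_\beta\ge0$. By (1), $|(1-\beta)J_\beta(i)-\eta|\le\frac52\tau(1-\beta)$ at both ends of the path. ∎

Our main result shows how much changes when the state is hidden.

**Theorem 1.**

*(a) Fix $K\ge1$ and $\delta\in(0,2)$. There are $c,C$, depending on $K$ and $\delta$, such that for all large $\tau$,*
$$c\,\tau^{1+K/2}(\log\tau)^{-(K-1)/2}\le H_\delta(K,\tau)\le C\,\tau^{1+K/2}(\log\tau)^{K-1}.$$

*(b) There is an absolute $\delta_0>0$ with the following property. Fix $\tau\ge1$ and $\delta\in(0,\delta_0)$. There are $c,C$, with $C$ depending on $\tau$ and $\delta$, such that for all $K\ge4$,*
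$$(cK\log K)^K\le H_\delta(K,\tau)\le(CK\log K)^K.$$

Thus each additional parameter multiplies the required horizon by about $\sqrt\tau$. Section 5 proves the upper bounds, and Sections 6–8 prove the lower bounds.

## 5. Bounding the Loss in $\eta(\theta)$

**Theorem 2.** *Let $\epsilon=(1-\beta)\tau\le1/10$ and $\rho\ge1$. Every solution of (3) that stays in $[-\rho,\rho]^K$ up to time $T$ satisfies*
$$\eta(\theta_0)-\eta(\theta_T)\le(C\rho\sqrt\tau)^K\,\epsilon\log^{K-1}(1/\epsilon).$$

The right side is increasing in $\epsilon$ for $\epsilon\le e^{-K}$. The upper bounds in Theorem 1 follow on taking $1/\epsilon=C'\tau^{K/2}\log^{K-1}\tau$ and $1/\epsilon=(C'K\log K)^K$ respectively, with $C'$ large.

We begin with a bias bound that does not involve the number of states.

**Lemma 1.** $\|\nabla\eta-\nabla_\beta\eta\|\le4(1-\beta)\tau^{3/2}$.

*Proof.* By (2), the difference is $\sum_k(1-\beta^k)\mathbf E[\psi_{-k-1}(r(i_0)-\eta)]$. The terms with $j\tau\le k<(j+1)\tau$ sum to
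$$\mathbf E\Big[\big(P^{j\tau}r-\eta\big)(i_{-j\tau})\sum_{k=j\tau}^{(j+1)\tau-1}(1-\beta^k)\psi_{-k-1}\Big].$$
The scores are orthogonal, so the inner sum has $L^2$ norm at most $(1-\beta)(j+1)\tau^{3/2}$. Now apply (1) and $\sum_j2(j+1)(2e)^{-j}<4$. ∎

Next we show that $\eta$ is analytic on the scale $\tau^{-1/2}$.

**Lemma 2.** *For each $\theta$, the function $\zeta\mapsto\eta(\theta+\zeta)$ extends holomorphically to the complex polydisc $\|\zeta\|_\infty<1/(10\sqrt\tau)$, with modulus at most $2$.*

*Proof.* Put $w_t=\mu_{u_t}(\theta+\zeta,y_t)/\mu_{u_t}(\theta,y_t)$. By Assumption 1, $|1/w_t-1|\le e^{\|\zeta\|_\infty}-1$, so $|w_t-1|\le1.2\|\zeta\|_\infty$. Under $\theta$, each $w_t$ has conditional mean $1$. From any starting state, therefore,
$$\mathbf E|w_0\cdots w_{\tau-1}-1|^2\le(1+1.44\|\zeta\|_\infty^2)^\tau-1<1/64.$$
So each row of $Q=P(\theta+\zeta)^\tau$ is within $1/8$ in $\ell_1$ of the corresponding row of $P(\theta)^\tau$. The rows of $Q$ sum to $1$.

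Each row of $P(\theta)^\tau$ is within $e^{-1}$ of $\pi'=\pi(\theta)'$. Hence, for any complex vector $v$ whose entries sum to zero,
$$\|v'Q\|_1\le(e^{-1}+1/8)\|v\|_1\le\|v\|_1/2.$$
It follows that $\|\pi'Q^{j+1}-\pi'Q^j\|_1\le2^{-j}/8$. The holomorphic functions $\pi'Q^jr$ thus converge uniformly to a limit of modulus at most $5/4$. For real $\zeta$ the limit is $\eta(\theta+\zeta)$. ∎

The last lemma uses two standard facts.

- A real algebraic set in $\mathbb R^N$ defined by polynomials of degree at most $k$ has at most $k(2k-1)^{N-1}$ connected components (Milnor, 1964).
- A system of $K$ polynomial equations on $\mathbb C^{K-1}\times\mathbb C$, each of degree at most $k$ in the first factor and at most $1$ in the second, has at most $Kk^{K-1}$ isolated solutions. This is the multihomogeneous Bézout bound (Morgan & Sommese, 1987).

**Lemma 3.** *Let $g$ be holomorphic with $|g|\le2$ on $\|z\|_\infty<4$, and real at real points. For $0<\epsilon\le1/10$, the set*
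$$\{g(x):x\in[-1,1]^K,\ \|\nabla g(x)\|\le\epsilon\}$$
*has measure at most $C^K\epsilon\log^{K-1}(1/\epsilon)$.*

*Proof.* Let $p$ be the Taylor polynomial of $g$ at $0$ of total degree $\ell=\lceil2\log_2(1/\epsilon)\rceil+1$. Cauchy's estimates along complex lines through $0$ give $|g-p|\le2^{1-\ell}\le\epsilon^2$ on $\|z\|_\infty\le2$. Hence $\|\nabla(g-p)\|_\infty\le\epsilon^2$ on $[-1,1]^K$. The set in question therefore lies within distance $\epsilon^2$ of $p(A)$, where
$$A=\{x\in\mathbb R^K:\|x\|^2\le K,\ \|\nabla p(x)\|\le\epsilon_1\},\qquad\epsilon_1=2\sqrt K\epsilon.$$
Adding two slack variables and applying Milnor's bound shows that $A$ has at most $(4\ell)^{K+2}$ components. Passing to the $\epsilon^2$-neighbourhood of $p(A)$ thus adds at most $2\epsilon^2(4\ell)^{K+2}$ to the measure. This is within the stated bound, since $\epsilon\ell^3\le C$.

To bound the measure of $p(A)$, define $\Phi:\mathbb R^{K+1}\to\mathbb R^K$ by
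$$\Phi(x,\lambda)=x+\frac{\nabla\|\nabla p(x)\|^2}{2\epsilon_1^2}-\lambda\nabla p(x).$$
By Sard's theorem $\Phi$ has a regular value $a$ with $\|a\|\le1$, so $\Gamma=\Phi^{-1}(a)$ is a smooth curve. The function $\Psi=\|x-a\|^2+\|\nabla p\|^2/\epsilon_1^2$ is coercive, and $\Psi\le5K$ on $A$.

Almost every $\xi\in p(A)$ is a regular value of $p$. For such $\xi$, a minimizer $x$ of $\Psi$ on $\{p=\xi\}$ has $\Psi(x)\le5K$, and the Lagrange condition says that $(x,\lambda)\in\Gamma$ for some $\lambda$. So the measure of $p(A)$ is at most
$$\int_{\Gamma\cap\{\Psi\le5K\}}|dp|\le\sqrt{5K}\,\epsilon_1\sum_{k=1}^K\int_{\Gamma\cap\{\Psi\le5K\}}|dx_k|.$$
Here $x_k$ is confined to an interval of length $2\sqrt{5K}$. For almost every $t$, the points of $\Gamma$ with $x_k=t$ are nondegenerate solutions of $\Phi=a$ in the other $K$ variables, so there are at most $K(2\ell)^{K-1}$ of them. The total is at most $10K^3(2\ell)^{K-1}\epsilon_1$. ∎

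*Proof of Theorem 2.* Let $b=4(1-\beta)\tau^{3/2}$. By Lemma 1,
$$\dot\eta\ge\|\nabla\eta\|(\|\nabla\eta\|-b).\tag{4}$$
Take any level strictly between $\eta(\theta_T)$ and a larger $\eta(\theta_0)$. At the last visit to this level $\dot\eta\le0$, so $\|\nabla\eta\|\le b$. The loss is therefore at most the measure of the set of values that $\eta$ takes at points of $[-\rho,\rho]^K$ where $\|\nabla\eta\|\le b$.

Cover $[-\rho,\rho]^K$ by $(C\rho\sqrt\tau)^K$ cubes of half-side $h=1/(40\sqrt\tau)$. For a cube with centre $\theta$, Lemma 2 lets us apply Lemma 3 to $g(z)=\eta(\theta+hz)$. Since $hb\le\epsilon$, summing over the cubes gives the result. ∎

## 6. Constructing POMDPs

In both lower bounds the observations are $1,\dots,K$ and the controls are $\pm1$. The features are $\phi(y,u)=u\mathbf 1_y/2$, where $\mathbf 1_y$ is the $y$th unit vector. On observation $y$, the control has mean $x_y=\tanh(\theta_y/2)$ and the score is $(u-x_y)\mathbf 1_y/2$.

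A *trial* consists of a list of observations $y_1,\dots,y_m$ and a payoff $g(u_1,\dots,u_m)\in[-1,1]$. Given a distribution over finitely many trials and a rate $\alpha\in(0,1)$, we build a POMDP as follows.

- At every transition, with probability $\alpha$, the environment resets and starts a freshly drawn trial.
- During a trial it shows the observations in order, records the controls in its hidden state, and pays $0$.
- After the $m$th control it pays $g$ at every step until the next reset, showing observation $1$ and ignoring the controls.

**Lemma 4.** *This POMDP has $d(t)\le2(1-\alpha)^t$ for all $\theta$. Moreover,*
$$\eta=\mathbf E\left[(1-\alpha)^mg\right],\qquad\nabla_\beta\eta=\lambda\,\mathbf E\Big[(1-\alpha)^mg\sum_{t=1}^m\beta^{m-t}\psi_t\Big],\tag{5}$$
*where $\lambda=\alpha/(1-\beta+\alpha\beta)$ and the expectations are over one uninterrupted random trial.*

*Proof.* Coupling the resets gives the bound on $d(t)$. In stationarity, the current trial has age $j\ge0$ with probability $\alpha(1-\alpha)^j$, and the reward is $g$ if $j\ge m$ and $0$ otherwise. The score of the trial's $t$th control has weight $\beta^{j-t}$ in (2). All other scores are uncorrelated with the reward. Summing over $j\ge m$ gives (5). ∎

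Consider a payoff that changes sign when two blocks of controls on the same observation are exchanged. It has mean zero under every policy, so it contributes nothing to $\eta$. It can still contribute to $\nabla_\beta\eta$, because the later block is discounted less. We use such payoffs to steer the ascent.

## 7. Degradation with Few Parameters

**Theorem 3.** *Fix $K\ge1$ and $\epsilon\in(0,1/2)$. There is $c>0$ such that the following holds for all large $\tau$ and all $\beta_0\in[0,1)$. Let*
$$a=\min\left\{1,\ c(1-\beta_0)\tau^{1+K/2}(\log\tau)^{-(K-1)/2}\right\}.$$
*There is a POMDP with mixing time at most $\tau$ in which $\eta$ attains its maximum over $\mathbb R^K$, and this maximum is at least $(1-2\epsilon)a$. For every $\beta\le\beta_0$, a solution of (3) started at or near a maximizer stays in $[-1,1]^K$ and satisfies $\eta(\theta_t)\le-(1-2\epsilon)a$ for all large $t$.*

Taking $a=1$ and $\epsilon$ small proves the lower bound in Theorem 1(a). At the largest horizon with $a=1$, Lemma 1 shows that the gradient error tends to zero uniformly as $\tau\to\infty$ when $K\ge2$. Yet almost the whole range of rewards is lost.

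The proof lays a long, gently falling ridge through parameter space and lets the bias push the policy along it. In this section constants may depend on $K$ and $\epsilon$, and $o(1)$ refers to $\tau\to\infty$, uniformly in $\theta$ and $\beta$. Put
$$\alpha=2/\tau,\qquad m=\lfloor\epsilon\tau/(2K+4)\rfloor,\qquad h=A\sqrt{(\log m)/m},$$
where $A$ is a large constant. Trials will have length $(K+2)m$. Thus $d(\tau)\le2e^{-2}<e^{-1}$ and $(1-\alpha)^{(K+2)m}\ge1-\epsilon$.

### 7.1 The Ridge

Place a grid of $\lfloor1/(4h)\rfloor^K$ cubes of side $4h$ in $[-\frac12,\frac12]^K$. Order them back and forth so that consecutive cubes share a face. In each cube, join the centres of the entry and exit faces, perpendicularly to both, by a segment or a quarter circle of radius $2h$. Use segments in the first and last cubes. This gives a unit-speed curve $\gamma:[-h,L+h]\to\mathbb R^K$ with $L\asymp h^{1-K}$.

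For $\rho\le h$, define the tube
$$N_\rho=\{\gamma(s)+w:\ -\rho\le s\le L+\rho,\ w\perp\gamma'(s),\ \|w\|\le\rho\}.$$
Each piece of $N_h$ lies in its own cube and meets the cube's boundary only in the entry and exit faces. So $s$ and $w$ are continuous, piecewise smooth functions on $N_h$, and
$$\nabla s=\frac{\gamma'(s)}{1-w\cdot\gamma''(s)},\qquad|w\cdot\gamma''|\le\tfrac12,\qquad\nabla\|w\|^2=2w.\tag{6}$$

Let $\sigma=2/(L+2h)\asymp h^{K-1}$. On $N_h$ define a height and a steering field by
$$f=1-\sigma(|s|+\|w\|),\qquad v=\min\{1,(L-s)/h\}\,\gamma'(s)-w/h.$$
Outside $N_h$ put $f=-1$ and $v=0$. Then $|f|\le1$ and $\|v\|\le\sqrt2$. By (6), the ball of radius $h/4$ about any point of $N_{h/2}$ lies in $N_h$. On such a ball $f$ is $3\sigma$-Lipschitz and $v$ is $C/h$-Lipschitz.

### 7.2 The Trials

A trial first shows each observation $m$ times. Let $\hat x_j$ be the mean of the controls chosen on observation $j$, and let $\hat\theta_j$ be $2\operatorname{artanh}\hat x_j$ clipped to $[-1,1]$. The trial then shows one uniformly chosen observation $k$ for two further blocks of $m$ steps. Let $S_1$ and $S_2$ be the sums of the controls in these blocks. The payoff is
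$$g=(1-\epsilon)\,a f(\hat\theta)+\frac\epsilon2\cosh(\hat\theta_k/2)\,v_k(\hat\theta)\operatorname{sign}(S_2-S_1),\tag{7}$$
with $\operatorname{sign}0=0$. It lies in $[-1,1]$. The second term has mean zero, so $\eta$ equals $a\,\mathbf Ef(\hat\theta)$ times a constant in $[(1-\epsilon)^2,1]$.

Write $\bar\theta$ for $\theta$ clipped to $[-1,1]^K$. The map $\hat x\mapsto\hat\theta$ is Lipschitz, so $\mathbf E\|\hat\theta-\bar\theta\|^2\le C/m$. For $A$ large, Hoeffding's inequality gives
$$\Pr(\|\hat\theta-\bar\theta\|>h/4)\le m^{-K}\le C\sigma^2/m.$$
For $\theta\in N_{h/2}$ it follows that
$$\mathbf E|f(\hat\theta)-f(\theta)|^2\le C\sigma^2/m,\qquad\mathbf E\|v(\hat\theta)-v(\theta)\|\le\frac{C}{h\sqrt m}=o(1).\tag{8}$$

We can now locate the optimal policies. At $\theta=\gamma(0)$, (8) gives $\mathbf Ef(\hat\theta)\ge1-C\sigma/\sqrt m$. On the other hand, $f(z)\le1-\sigma\min\{h,\|z-\gamma(0)\|\}$ for all $z$. So whenever $\|\theta-\gamma(0)\|\ge h/4$,
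$$\mathbf Ef(\hat\theta)\le1-\sigma\left(h/4-C/\sqrt m\right).$$
Since $h\sqrt m\to\infty$, the maximum of $\eta$ is attained, and only at distance less than $h/4$ from $\gamma(0)$. Such points are interior to $N_{h/2}$. The maximum is at least $(1-2\epsilon)a$ for large $\tau$.

### 7.3 The Flow

Fix $\theta\in N_{h/2}$. We compute the contributions of the two terms of (7) to $\nabla_\beta\eta$ in (5), omitting their common positive factor $\lambda(1-\alpha)^{(K+2)m}$.

The first term correlates only with the first $Km$ scores, whose weights are at most $\beta^{2m}$. Subtracting the constant $f(\theta)$ and applying Cauchy–Schwarz with (8), its contribution has norm at most $Ca\sigma\beta^{2m}$.

The second term correlates only with the last $2m$ scores. By symmetry, $\mathbf E[\operatorname{sign}(S_2-S_1)\psi_t]$ equals $\mathbf 1_k\,\mathbf E|S_2-S_1|/(4m)$ in the later block and its negative in the earlier block. The total weights of the two blocks differ by $(1-\beta^m)^2/(1-\beta)$. By the central limit theorem, uniformly for $|\theta_k|\le1$,
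$$\mathbf E|S_2-S_1|=(2+o(1))\frac{\sqrt{m/\pi}}{\cosh(\theta_k/2)}.$$
Averaging over $k$ and using (8), the contribution is $b\,(v(\theta)+o(1))$, where
$$b=\frac{\epsilon}{4K\sqrt{\pi m}}\,\frac{(1-\beta^m)^2}{1-\beta}\ge\frac{\epsilon}{4K\sqrt\pi}(1-\beta)m^{3/2}\beta^{2m}.$$

The definition of $a$ gives $a\sigma\le Cc(1-\beta)m^{3/2}$ for $\beta\le\beta_0$, where $c$ is the constant in the theorem. Choose $c$ small. After a constant rescaling of time, (3) takes the form
$$\dot\theta=v(\theta)+\xi(\theta),\qquad\|\xi\|\le1/4\quad\text{on }N_{h/2}.$$
By (6), $\|w\|$ strictly decreases when $\|w\|=h/2$, and $s$ strictly decreases when $s=L+h/2$. Also $\dot s\ge1/6$ when $s\le L-h/2$. So the solution never leaves $N_{h/2}$, and from some time on $s\ge L-h/2$. There $f=-1+o(1)$, and (8) gives $\eta\le-(1-2\epsilon)a$. This proves Theorem 3. ∎

## 8. Degradation with Many Parameters

The preceding examples mix slowly and need a number of states exponential in $K$. The next theorem shows that neither feature is necessary.

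**Theorem 4.** *There are absolute constants $c,c_0>0$ such that the following holds whenever $K\ge4$ and $1/(1-\beta)\le(cK\log K)^K$. There is a POMDP with $K^{O(1)}$ states and $\tau^*\equiv1$ in which $\eta$ has a unique maximizer, of value $c_0$. A solution of (3) started at or near it stays in $[-1,1]^K$ and satisfies $\eta(\theta_t)\le c_0/2$ for all large $t$.*

This gives the lower bound in Theorem 1(b), with $\delta_0=c_0/2$. The construction is a train of gears. The reward depends on the position of the slowest wheel, while the bias applies a tiny torque to the fastest.

### 8.1 Prescribing the Reward and the Bias

We use the coordinates $x_k=\tanh(\theta_k/2)$, and $\nabla$ without a subscript now means differentiation in $x$. For a polynomial $p$, let $[p]$ be the sum of the moduli of its coefficients, with terms of degree $m$ weighted by $12^m$. This norm is submultiplicative and bounds $|p|$ on $[-1,1]^K$. For a vector field, sum over the components.

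**Lemma 5.** *Let $f$ be a real polynomial and $F$ a real polynomial vector field with $[f]+[F]\le1/72$. For each $\beta\in[0,1)$ there is a POMDP with $\tau^*\equiv1$ and $\eta=f(x)$ for which (3) becomes*
$$\dot x=\lambda M(x)\big(\nabla f+(1-\beta)F\big),\qquad M(x)=\operatorname{diag}\big((1-x_k^2)^2/4\big).$$
*Its number of states is polynomial in the number and degrees of the monomials of $f$ and $F$.*

*Proof.* Take $\alpha=5/6$, so that $d(1)\le1/3$. On observation $k$ we have $\mathbf E[u\psi]=(dx_k/d\theta_k)\mathbf 1_k$, where $dx_k/d\theta_k=(1-x_k^2)/2$. Write the flow as $\dot x=\lambda MV$. We use two kinds of trial, and read off their effect from (5).

To add $(1-\beta)\,p\,x_{y_1}\cdots x_{y_m}\mathbf 1_k$ to $V$ without changing $\eta$, where $p\in\mathbb R$, use with probability $72\cdot6^m|p|$ the observations $y_1,\dots,y_m,k,k$ and the payoff
$$\operatorname{sign}(p)\,u_1\cdots u_m\,(u_{m+2}-u_{m+1})/2.$$

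To add $p\,x_{y_1}\cdots x_{y_m}$ to $\eta$, use with probability $6^m|p|$ the observations $y_1,\dots,y_m$ and the payoff $\operatorname{sign}(p)\,u_1\cdots u_m$. This adds $p\sum_t\beta^{m-t}\mathbf 1_{y_t}\prod_{s\ne t}x_{y_s}$ to $V$. Since $1-\beta^{m-t}\le(1-\beta)(m-t)$, trials of the first kind correct this to the exact gradient, at a cost in probability of at most $6m(m-1)6^m|p|$.

As $1+6m(m-1)\le5\cdot2^m$, the total probability used is at most $5[f]+72[F]\le1$. Give the remainder to a trial with payoff $0$. Each trial needs to remember only its position and a bounded number of signs. ∎

### 8.2 The Gears

A wheel is a point on the unit circle. To obtain the exponent $K$ rather than $K/2$, we must spend only one parameter on each intermediate wheel.

Let $T_q$ and $U_{q-1}$ be the Chebyshev polynomials. For $z=a+ib$ define
$$R_q(z)=\Big(1-\tfrac12(a^2+b^2-1)(a\partial_a+b\partial_b)\Big)\big(T_q(a)+ib\,U_{q-1}(a)\big).$$
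This polynomial in $a,b$ has degree at most $q+2$, degree at most $3$ in $b$, and coefficients of total modulus at most $C^q$. On the unit circle it equals $z^q$ and has zero radial derivative. Hence, for an absolute $C_0\ge2$,
$$|R_q(z)-(z/|z|)^q|\le C_0^{\,q}(|z|-1)^2\qquad(\tfrac12\le|z|\le2).\tag{9}$$

Let $J=K-3$, and name the $K$ numbers $4x_k$ as $a_0,\dots,a_J,b_0,b_J$. Given integer ratios $2\le q_1\le\dots\le q_J$, define the wheels
$$z_0=a_0+ib_0,\qquad z_j=a_j+iT_{q_j}(a_{j-1})\quad(0<j<J),\qquad z_J=a_J+ib_J,$$
and the slips
$$e_0=|z_0|^2-1,\qquad e_j=z_j-iR_{q_j}(z_{j-1})\quad(1\le j\le J).$$

If $|z_{j-1}|=1$, then $iz_{j-1}^{q_j}$ has imaginary part $T_{q_j}(a_{j-1})$. So $e_j=0$ has exactly one solution in the new variables, and that solution has $|z_j|=1$. The slips therefore vanish together exactly on a smooth closed curve $\gamma(s)$, parameterized by $z_0=e^{is}$. On it $|x_k|\le1/4<\tanh(1/2)$, so a neighbourhood of it lies in the permitted range of $\theta$.

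Let $\varrho$ denote distance from this curve. At a point of the curve, the equations $de_0=\dots=de_J=0$ determine every $dz_j$ from $d\arg z_0$, so their solutions form the tangent line. Hence $\sum_j|e_j|^2\asymp\varrho^2$ nearby. Here and below, the constants in $\asymp$ and $O(\cdot)$ and the sizes of neighbourhoods may depend on $K$, while $C$ remains absolute.

Because $R_q$ is at most cubic in $b$ and the ratios are nondecreasing, we may enlarge $C_0$ so that $[z_j],[e_j]\le C_0^{q_j}$ for $j\ge1$. Now choose
$$Q_0=1,\qquad q_j=\max\Big\{2,\Big\lfloor\frac{\log Q_{j-1}}{8\log C_0}\Big\rfloor\Big\},\qquad Q_j=q_jQ_{j-1}.$$
Then
$$Q_j\ge2^j,\qquad C_0^{q_j}\le CQ_{j-1}^{1/8}.\tag{10}$$
The bound $Q_j\ge2^j$ gives $q_j\ge cj$. This gives $\log Q_j\ge cj\log j$, and so $q_j\ge cj\log j$. Multiplying,
$$Q_J\ge(cK\log K)^K.$$
It thus suffices to treat $1/(1-\beta)\le Q_J$. Induction also gives $\log Q_j\le j^2$, so $q_j\le K^2$.

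### 8.3 The Reward

Define
$$W=\sum_{j=0}^J\frac{|e_j|^2}{\sqrt{Q_j}},\qquad Y=\sum_{j=1}^J\frac{\operatorname{Im}(\bar z_je_j)}{Q_j},\qquad Z=z_0\Big(1-\frac{e_0}2+iY\Big),\qquad f=\operatorname{Re}Z-AW,$$
where $A$ is a large absolute constant. By (10), $[W]$ and $[Z]$ are at most $C$. Each $z_j$ and $e_j$ involves at most four variables, so these polynomials have polynomially many monomials, of polynomial degree.

First we find the maximum of $f$. On $[-1,1]^K$, (10) and Cauchy–Schwarz give $|Y|\le C\sqrt W$. Write $z_0=\rho e^{i\varphi_0}$. Then $\rho\le4\sqrt2$, and
$$|\rho(1-e_0/2)-1|=\tfrac12(\rho-1)^2(\rho+2)\le e_0^2\le W.$$
Therefore
$$\operatorname{Re}Z\le\cos\varphi_0+W+C|\sin\varphi_0|\sqrt W\le\cos\varphi_0+\tfrac14\sin^2\varphi_0+CW.$$
For large $A$ it follows that $f\le1$, with equality only at $\gamma(0)$.

Next we describe $f$ near the curve. Let $\varphi_j=\arg z_j$. Let $\Delta_j$ be the value of $\varphi_j-q_j\varphi_{j-1}-\pi/2$ modulo $2\pi$ that is close to $0$. Put
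$$\Delta=\sum_{j=1}^J\Delta_j/Q_j,\qquad\omega=\varphi_0+\Delta.$$
The gradient of $\omega$ telescopes:
$$\nabla\omega=\nabla\varphi_J/Q_J.\tag{11}$$

We claim that near the curve
$$|Z-e^{i\omega}|\le CW.\tag{12}$$
By (9), $e_j$ differs from $e^{i\varphi_j}(|z_j|-e^{-i\Delta_j})$ by at most $C_0^{q_j}(|z_{j-1}|-1)^2$. So both $\big||z_j|-1\big|$ and $|\Delta_j|$ are at most $|e_j|+O(\varrho^2)$. Also $\big||z_0|-1\big|\le|e_0|$. The same comparison now gives
$$|\operatorname{Im}(\bar z_je_j)-\Delta_j|\le|e_j|^2+C_0^{q_j}|e_{j-1}|^2+O(\varrho^3).$$
By (10), both $|Y-\Delta|$ and $\Delta^2$ are at most $CW+O(\varrho^3)$. The estimates on $\rho$ and $Y$ above show that $Z$ is within $CW$ of $e^{i\varphi_0}(1+iY)$. Since $W\asymp\varrho^2$, the cubic terms are absorbed in a small enough neighbourhood, and (12) follows.

For large $A$, (12) shows that the smooth function $G=f-\cos\omega$ satisfies $-G\asymp\varrho^2$. Its Hessian on the curve therefore annihilates $\gamma'$ and is negative definite on the normal space. In particular $\|\nabla G\|\asymp\varrho$.

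### 8.4 The Flow

The force that balances the slope of the reward is
$$F_0=Q_J^{-1}\,(\operatorname{Im}Z)\,(2-|z_J|^2)\,(a_J\nabla b_J-b_J\nabla a_J).$$
It is very small: $[F_0]\le C/Q_J$. Since $2-|z_J|^2=|z_J|^{-2}+O(\varrho^2)$, (11) and (12) give $F_0=\sin\omega\,\nabla\omega+O(\varrho^2)$. That is,
$$\nabla f+F_0=\nabla G+O(\varrho^2).$$

Let $0<\kappa\le1/Q_J$. Since $1/(1-\beta)\le Q_J$, there is an absolute $c_0>0$ for which Lemma 5 applies to the polynomial $c_0f$ and the field $c_0(F_0+\kappa\nabla b_0)/(1-\beta)$. After rescaling time, the flow is
$$\dot x=M(x)\big(\nabla G+\kappa\nabla b_0+O(\varrho^2)\big).$$
Near the curve, $\dot G=\nabla G\cdot M\nabla G+O(\kappa\varrho+\varrho^3)$. This is positive once $\varrho$ exceeds a suitable multiple of $\kappa$. As $-G\asymp\varrho^2$, for small $\kappa$ a solution starting within $\kappa$ of the curve has $\varrho=O(\kappa)$ forever.

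To follow the motion along the curve, use tubular coordinates $x=\gamma(s)+w$ with $w\perp M(\gamma(s))^{-1}\gamma'(s)$. Then
$$M\nabla s=\nu(s)\gamma'(s)+O(\varrho),\qquad\nu=1/(\gamma'\cdot M^{-1}\gamma')>0.$$
The Hessian of $G$ annihilates $\gamma'$, and $b_0=\sin s$ on the curve. Hence
$$\dot s=\big(\nu\gamma'+O(\kappa)\big)\cdot\big(\nabla^2G(\gamma(s))\,w+\kappa\nabla b_0+O(\kappa^2)\big)=\kappa\,\nu(s)\cos s+O(\kappa^2).$$
For small $\kappa$, a solution starting near $\gamma(0)$ therefore enters the range $|s-\pi/2|\le1/4$ and stays there. In this range $\eta=c_0(\cos s+O(\kappa))\le c_0/2$. This proves Theorem 4 and completes the proof of Theorem 1. ∎

## 9. Conclusion

The horizon needed for an accurate gradient depends only on the mixing time. When the state is hidden, the horizon needed to protect a good policy from prolonged ascent also grows, faster than exponentially, with the number of parameters.

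The loss is slow and occurs only where the gradient is small. With $b=4(1-\beta)\tau^{3/2}$, (4) limits its rate to $b^2/4$. Lemma 1 also shows that stopping the flow once $\|\nabla_\beta\eta\|\le b$ prevents it entirely. A stopping threshold, such as the gradient resolution in Baxter and Bartlett's conjugate-gradient procedure, can therefore do a job that no moderate choice of $\beta$ does alone.

Several questions remain. The powers of the logarithm in Theorem 1(a) do not match for $K\ge2$. The upper bound assumes bounded parameters, and we have not analysed line searches. Finally, our examples are worst cases, and it would be useful to know which conditions short of full observability restore a guarantee like Proposition 1.

## References

Agarwal, A., Kakade, S., Lee, J., & Mahajan, G. (2021). On the theory of policy gradient methods. *JMLR*, 22.

Bartlett, P. L., & Baxter, J. (2000). Estimation and approximation bounds for gradient-based reinforcement learning. *COLT*.

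Baxter, J., & Bartlett, P. L. (2000). Reinforcement learning in POMDP's via direct gradient ascent. *ICML*. arXiv:2512.02383.

Bolte, J., Le, T., Moulines, E., & Pauwels, E. (2024). Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.

D'Acunto, D., & Kurdyka, K. (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 127.

Dupuis, P., Katsoulakis, M., Pantazis, Y., & Plecháč, P. (2016). Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA J. Uncertain. Quantif.*, 4.

Gözel, I. (2026). Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228.

Gürbüzbalaban, M., & Overton, M. (2012). On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Anal.*, 75.

Kakade, S. (2001). Optimizing average reward using discounted rewards. *COLT*.

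Milnor, J. (1964). On the Betti numbers of real varieties. *Proc. AMS*, 15.

Morgan, A., & Sommese, A. (1987). A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.*, 24.

Nota, C., & Thomas, P. (2020). Is the policy gradient a gradient? *AAMAS*.

Tadić, V. B., & Doucet, A. (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.*, 27. arXiv:1709.00291.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*, 1.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264.
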